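# Good Allocations at Almost Any Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning whom to treat takes $\Theta(d/\epsilon^2)$ samples when the benchmark is a policy class of VC dimension $d$. Casacuberta and Hardt showed that about $M/\epsilon$ samples suffice for $M$ disjoint groups with regularly distributed effects. We determine how far this saving extends. We allow arbitrary covariates, arbitrary effects and an arbitrary policy class. We ask only that the price of treatment be typical, meaning uniform on an interval of length $\omega$.

For every class, a one-shot trial needs $\tilde\Theta(k_m/(\omega\epsilon))$ samples, where $m=\lceil\sqrt{\omega/\epsilon}\rceil$ and $k_m$ is a combinatorial dimension between $d$ and $md$. An adaptive trial needs $\tilde\Theta(d/(\omega\epsilon))$ samples. Thus the one-shot rate is $1/\epsilon$ exactly when the class has finite Littlestone dimension, and it is $1/\epsilon^{3/2}$ for every other VC class. Adaptive enrollment gives $1/\epsilon$ for all of them. The dimension $k_m$ also governs hard budgets under regularity.

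## 1 Introduction

A planner runs a randomized trial and then decides whom to treat. The usual benchmark is the best rule in a policy class, such as linear eligibility scores or small decision trees. Coming within $\epsilon$ of this benchmark takes $\Theta(d/\epsilon^2)$ samples in the worst case, where $d$ is the VC dimension [KT18]. Estimating the value of every policy costs the same.

Casacuberta and Hardt [CH26] argue that this equivalence is an artifact of the worst case. They consider $M$ disjoint groups of equal weight whose effects do not cluster. Estimates of accuracy $\sqrt\epsilon$ then give an $\epsilon$-optimal allocation, at a cost of $\tilde O(M/\epsilon)$ samples.

Is allocation typically easier than estimation in general? Two obstacles separate their result from such a statement. With rich covariates we cannot estimate each person's effect, even coarsely. Moreover, the policy class need not contain the ideal rule. Two very different policies can then be nearly tied, however regular the effects are.

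We show that neither obstacle restores the worst-case rate. Suppose that each treatment has a price $\lambda$, and that two policies treat equally many people and have nearly the same value. The two regions on which they disagree then have about the same average effect. If the price is clearly below that effect, the union of the policies beats both. If it is clearly above, their intersection does. So the tie matters only at a narrow range of prices. A large class can have many ties at many prices, and we determine how much harm they can do in total.

### 1.1 Our contributions

Fix any population and draw the price uniformly from an interval of length $\omega$. We compete with the best policy for the realized price.

The answer depends on the *tier dimension* $k_m$. Arrange points in $m$ ordered tiers. Require that the class can treat any subset of any one tier, while treating all higher tiers and no lower ones. Then $k_m$ is the largest possible number of points. In particular, $k_1=d$.

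**Theorem 1 (Informal).** *For every policy class, with no assumption on the effects, the number of samples needed for regret $\epsilon$ is*
$$
\tilde\Theta\Big(\frac{k_m}{\omega\epsilon}\Big)\ \text{in a one-shot trial, where } m=\big\lceil\sqrt{\omega/\epsilon}\,\big\rceil,
\qquad
\tilde\Theta\Big(\frac{d}{\omega\epsilon}\Big)\ \text{in an adaptive trial.}
$$

When $\omega$ is of order $\epsilon$, the price is effectively fixed and both bounds become $d/\epsilon^2$. For constant $\omega$ we get the following rates, up to logarithms.

| Policy class | Worst-case price | Typical price, one-shot | Typical price, adaptive |
|---|---|---|---|
| Subsets of $M$ groups | $M/\epsilon^2$ | $M/\epsilon$ | $M/\epsilon$ |
| Halfspaces in $\mathbb R^D$ | $D/\epsilon^2$ | $D/\epsilon^{3/2}$ | $D/\epsilon$ |
| Any class | $d/\epsilon^2$ | $k_{\lceil 1/\sqrt\epsilon\rceil}/\epsilon$ | $d/\epsilon$ |

**A trichotomy.** For a fixed class, the one-shot complexity is $\tilde\Theta(\epsilon^{-1})$, $\tilde\Theta(\epsilon^{-3/2})$, or infinite. The first case occurs exactly when the Littlestone dimension is finite (Corollary 8). In terms of regret, an ordinary trial with $N$ participants achieves $\tilde O((d/N)^{2/3})$ on every VC class, in place of $\sqrt{d/N}$. This also holds at a fixed price if all effects are shifted by one unknown random constant (Corollary 9).

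**Hard budgets.** Suppose the effects satisfy the regularity condition of [CH26] and the class contains the ideal rules. Then $\tilde O(k_m/\epsilon)$ samples give regret $\epsilon$ on average over budgets, where $m=\lceil1/\sqrt\epsilon\rceil$. This is tight whenever $k_m\ge4m$. For the upper bound, both assumptions can be replaced by regularity of the learned scores, which the planner can check (Theorem 10).

**The proof.** The benchmark uses a different policy at each price. Describing $m$ policies takes about $md$ bits, which is too many. We show that about $k_m$ bits describe them wherever they are nested. Wherever they are not nested, one of them disagrees with our allocation at a price far from our score, and this disagreement costs the benchmark welfare. We apply the argument at every resolution of the price grid. The benchmark's lost welfare pays for the errors in the short descriptions.

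**Discussion and limitations.** Our bounds concern expected additive regret and are tight up to logarithmic factors. The planner is assumed to know the covariate distribution, for example from a register of the eligible population. The algorithms are not computationally efficient in general. Their allocations use lotteries and may lie outside the policy class, and Section 2.1 shows that leaving the class is necessary. Our hard-budget guarantee is an average over budgets, whereas that of [CH26] holds for a given budget.

### 1.2 Related work

The rate $\sqrt{d/N}$ for policy learning is due to Kitagawa and Tetenov [KT18], and Athey and Wager [AW21] extend it to observational data. Faster rates are known under margin conditions, usually together with a correctly specified model [AT07, MN06, KT18]. The regularity condition of [CH26] is a margin condition imposed at every cutoff. Under such assumptions, active learning can reach $\tilde O(d/\epsilon)$ samples [HY15], and adaptive sampling gives further savings for disjoint groups [CCZZ17]. Without them, Hanneke and Moran [HM26] show that fixing the distribution and letting $N$ grow does not improve the exponent $1/2$ for classes such as halfspaces. Our model is a smoothed analysis [ST04] in which only one number is perturbed.

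The closest work without margin assumptions is by Bousquet and Zhivotovskiy [BZ21]. They obtain excess risk $\tilde O(d/(N\gamma))$ when the learner may abstain at cost $1/2-\gamma$. We use their insight that an improper learner can profit where near-optimal rules disagree. Our planner has no option to abstain.

Competing at all prices with one score is a form of omniprediction [GKRSW22]. There the error is measured at the worst price, and the optimal rate is $\sqrt{d/N}$ up to logarithms [OKK25, GT25]. The exponent $2/3$ appears in squared-error multicalibration [LSS25], and it can also be anticipated by balancing the bound of [BZ21] against $\gamma^2$. To our knowledge, the characterization for every class, the Littlestone boundary and the adaptive rate are new.

Two of our tools are adapted from earlier work. Lemma 2 combines the online approach to multicalibration [HKRR18, GJNPR22] with Foster's forecasting step [Fos99] and the second-order update of [CMS07]. Lemma 3 is a distributional version of the disambiguation argument of Alon, Hanneke, Holzman and Moran [AHHM21], using shattering probabilities in the spirit of [Han12]. The telescoping sum over price grids is modeled on multilevel Monte Carlo [Gil08].

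## 2 Notation & Preliminaries

A *population* consists of a known distribution $P$ on covariates $\mathcal X$ and an unknown response distribution for each $x$. Enrolling a person with covariate $x$ yields an independent response $Y\in[-1,1]$ whose mean is the treatment effect $\tau(x)$. For example, assign treatment by a fair coin and observe an outcome $O\in[0,1]$. Then take $Y=2O-1$ under treatment and $Y=1-2O$ under control.

A *policy class* $\Pi$ is a set of at least two measurable maps $\mathcal X\to\{0,1\}$. Its VC dimension is $d\ge1$. An *allocation* $a:\mathcal X\to[0,1]$ gives each person's probability of treatment. Its welfare and regret at price $\lambda$ are
$$
W_\lambda(a)=\mathbb E[(\tau-\lambda)a],\qquad
\operatorname{Reg}_\lambda(a)=\Big[\sup_{\pi\in\Pi}W_\lambda(\pi)-W_\lambda(a)\Big]_+ .
$$
We take the positive part so that beating the class at one price cannot offset a loss at another.

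A trial is *one-shot* if it chooses all $N$ covariates, possibly at random, before seeing any response. It is *adaptive* if each choice may depend on earlier responses. In both cases, the design and the final allocation may depend on $P$, $\Pi$ and $\lambda$.

**Definition 1 (Sample complexity).** Let $\lambda$ be uniform on $I=[\lambda_0,\lambda_0+\omega]$. Then $N_{\rm one}(\epsilon)$ is the least $N$ for which some one-shot trial has expected regret at most $\epsilon$ on every population. Define $N_{\rm ad}(\epsilon)$ likewise for adaptive trials.

A *score* assigns to each $x$ a distribution over values $p\in[-1,1]$. It defines the allocations
$$a_\lambda(x)=\Pr[p>\lambda\mid x].$$
We write $\mathbb E$ and $\Pr$ for averages over $(x,p)$, and $\mathbf E$ for expectation over the trial. The letter $C$ denotes universal constants.

We use Haussler's theorem [Hau95]. For every $P$ and $N\ge2$, there is a subclass $\Pi_0\subseteq\Pi$ with $\ln|\Pi_0|\le Cd\ln N$ such that every policy is within $1/N$ of $\Pi_0$ in $L_1(P)$. Replacing $\Pi$ by $\Pi_0$ changes the regret at any price in $[-1,1]$ by at most $2/N$.

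### 2.1 Allocation versus estimation

Call a population *well specified* if $\Pi$ contains every set $\{\tau>t\}$, up to null sets. In that case a person contributes $|\tau-\lambda|$ to the regret of $a_\lambda$ exactly when $\lambda$ lies between $p$ and $\tau$. This gives a classical identity [Sch89]:
$$
\int_{-1}^1\operatorname{Reg}_\lambda(a_\lambda)\,d\lambda=\tfrac12\,\mathbb E(p-\tau)^2. \tag{1}
$$
So in a well-specified model, allocation to accuracy $\epsilon$ amounts to estimation to accuracy $\sqrt\epsilon$. For a general population, the right side of (1) cannot be made small with any fixed sample size, and we must bound the regret directly.

Choosing a policy from the class does not work. Take two equally likely points, and the two policies that treat exactly one of them. Let the effects be $(8\epsilon,-8\epsilon)$ or $(-8\epsilon,8\epsilon)$. The wrong policy has regret $8\epsilon$ at every price, and telling the two cases apart takes $\Omega(1/\epsilon^2)$ samples. In particular, a typical price does not help empirical welfare maximization on this class.

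### 2.2 The tier dimension

**Definition 2.** Disjoint finite sets $B_1,\dots,B_m\subseteq\mathcal X$, possibly empty, form a *tier system* if the following holds. For every nonempty $B_j$ and every $A\subseteq B_j$, some policy treats exactly $A\cup B_{j+1}\cup\dots\cup B_m$ among the points of $\bigcup_iB_i$. The *tier dimension* $k_m$ is the supremum of $\sum_j|B_j|$ over such systems.

**Claim 2.1.** *We have $k_1=d$, the sequence $k_m$ is nondecreasing, and $k_m/m$ is nonincreasing. If $\Pi$ has finite Littlestone dimension, then $k_m$ is bounded. Otherwise $k_m\ge m$ for all $m$.*

*Proof.* A single tier is a shattered set. A tier system remains one if we add an empty tier, delete points, or split a tier into two consecutive tiers. For $m'\le m$, keeping the $m'$ largest tiers gives $k_{m'}\ge(m'/m)k_m$.

By a theorem of Shelah (see [ALMM19]), the Littlestone dimension is finite if and only if there is a bound on the length $t$ of sequences $x_1,\dots,x_t$ and $\pi_1,\dots,\pi_t\in\Pi$ with $\pi_i(x_j)=\mathbf 1[i\le j]$. A tier system with $t$ points gives such sequences after splitting into singletons. Conversely, sequences of length $m+1$ give the tier system $\{x_1\},\dots,\{x_m\}$. ∎

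For all subsets of $M$ groups, $k_m=M$. For halfspaces in $\mathbb R^D$, we have $mD\le k_m\le m(D+1)$. To see the lower bound, put $D$ affinely independent points on each of $m$ parallel hyperplanes. Small perturbations of a hyperplane shatter its tier without crossing the other tiers.

## 3 Directly Targeting Regret

Our algorithm learns a score whose errors are nearly uncorrelated with a family of test functions. We proceed in three steps.

1. Any finite family of tests can be handled at a cost logarithmic in its size (Lemma 2).
2. A list of $m$ policies has a description of about $k_m$ bits wherever it is nested (Lemmas 3 and 4).
3. Tests built from these descriptions control the regret on average over prices (Theorem 5).

### 3.1 Scores that pass tests

Let $\mathcal P_n=\{-1,-1+1/n,\dots,1\}$.

**Lemma 2.** *Let $\mathcal G$ be a finite family of functions $\mathcal X\times\mathcal P_n\to[-\frac14,\frac14]$ that contains $0$. From $n$ independent draws from any population, we can compute a score with values in $\mathcal P_n$ such that*
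$$
Z=\max_{g\in\mathcal G}\ \mathbb E\big[(\tau-p)g-16g^2\big]\ge0
\qquad\text{satisfies}\qquad
\mathbf EZ\le\frac{2\ln|\mathcal G|+1}{n}.
$$

*Proof.* We process the draws $(X_t,Y_t)$ in order. Each test starts with weight 1. In round $t$, let $F$ be the weighted average of the tests. For each $x$ we choose a distribution $q_t(x)$ on $\mathcal P_n$ with
$$
\mathbb E_{p\sim q_t(x)}[(y-p)F(x,p)]\le1/n\qquad\text{for all }y\in[-1,1]. \tag{2}
$$
If $F(x,-1)\le0$, take $p=-1$. If $F(x,1)\ge0$, take $p=1$. Otherwise there are adjacent grid points $v<v'$ with $F(x,v)>0\ge F(x,v')$. Mix them so that $F$ has mean zero. The left side of (2) is then the mean of $(v-p)F(x,p)$, which is at most $1/n$.

Next, multiply the weight of each $g$ by $1+z_t(g)$, where
$$z_t(g)=\mathbb E_{p\sim q_t(X_t)}[(Y_t-p)g(X_t,p)]\in[-\tfrac12,\tfrac12].$$
By (2), the total weight grows by a factor of at most $1+1/n$ per round. Put $\zeta_t=z_t-z_t^2\le\ln(1+z_t)$. Then for every $g$,
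$$\textstyle\sum_t\zeta_t(g)\le\ln|\mathcal G|+1. \tag{3}$$

Let $\Delta_t(g)$ be the value of $\mathbb E[(\tau-p)g-16g^2]$ under the score $q_t$. We have
$$e^{-\zeta_t}\le1-\zeta_t+\zeta_t^2\le1-z_t+4z_t^2,
\qquad z_t^2\le4\,\mathbb E_{p\sim q_t(X_t)}\,g(X_t,p)^2 .$$
So, given the past, the expectation of $e^{-\zeta_t}$ is at most $1-\Delta_t\le e^{-\Delta_t}$. Hence $\mathbf E\exp\sum_t(\Delta_t(g)-\zeta_t(g))\le1$.

Output the mixture $\frac1n\sum_tq_t$. By (3),
$$
nZ=\max_g\sum_t\Delta_t(g)\le\ln|\mathcal G|+1+\ln\sum_g\exp\sum_t\big(\Delta_t(g)-\zeta_t(g)\big).
$$
Jensen's inequality bounds the expectation of the last term by $\ln|\mathcal G|$. ∎

We use the lemma in the following form. If $\eta>0$ and $\eta g\in\mathcal G$, then
$$
\mathbb E[(\tau-p)g]\le16\eta\,\mathbb Eg^2+Z/\eta. \tag{4}
$$

### 3.2 Short descriptions suffice

A *partial function* takes the values $0$, $1$ or "undefined". A family of them *shatters* a sequence of points if it realizes every binary labeling of that sequence.

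**Lemma 3.** *Let $\mathcal H$ be a finite family of partial functions on a probability space that shatters no $k+1$ points, where $k\ge1$. Let $0<\beta\le1$, and put $s=\lceil\frac2\beta\ln(2|\mathcal H|)\rceil$. There is a family of at most $(2s+1)^{4k\ln(4e/\beta)}$ total functions in which every $h\in\mathcal H$ has a representative $f$ with*
$$\Pr_z[h(z)\text{ is defined and differs from }f(z)]\le\beta .$$

*Proof.* For $V\subseteq\mathcal H$, let $\sigma_i(V)$ be the probability that $V$ shatters $i$ independent random points, with $\sigma_0(V)=\mathbf 1[V\ne\emptyset]$. Put $t=4k/\beta$ and
$$\Phi(V)=\sum_{i=0}^k\frac{t^i}{i!}\,\sigma_i(V).$$
For nonempty $V$ we have $1\le\Phi(V)\le(et/k)^k=(4e/\beta)^k$.

Write $V_{z,b}=\{h\in V:h(z)=b\}$. If both $V_{z,0}$ and $V_{z,1}$ shatter a sequence, then $V$ shatters that sequence with $z$ appended. Therefore
$$
\Phi(V_{z,0})+\Phi(V_{z,1})\le\Phi(V)+\Psi(z),\qquad
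\Psi(z)=\sum_{i<k}\frac{t^i}{i!}\Pr_{z_1,\dots,z_i}[V\text{ shatters }z_1,\dots,z_i,z].
$$
The mean of $\Psi$ is at most $(k/t)\Phi(V)=\beta\Phi(V)/4$. So $\Psi(z)\le\Phi(V)/2$ outside a set of probability at most $\beta/2$.

Let $f_V(z)$ be the label $b$ with the larger $\Phi(V_{z,b})$, with ties going to $0$. Suppose that $h\in V$ and that $f_V$ does not represent $h$. At any error $z$ with $\Psi(z)\le\Phi(V)/2$, the label $h(z)$ has potential at most $\frac34\Phi(V)$. Hence the set
$$E_h=\{z:h(z)\text{ is defined and }\Phi(V_{z,h(z)})\le\tfrac34\Phi(V)\}$$
has probability greater than $\beta/2$.

Now run the following process for all $h$ in parallel. Each $h$ keeps its own set $V$, initially $\mathcal H$, and stops once $f_V$ represents it. In each step, choose a common list of $s$ points that meets the current set $E_h$ of every unfinished $h$. A random list does so with probability at least $1/2$. Each unfinished $h$ picks a listed point $z\in E_h$ and replaces $V$ by $V_{z,h(z)}$.

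The set $V$ always contains $h$, and its potential shrinks by a factor $3/4$ in each step. So every $h$ stops within $4k\ln(4e/\beta)$ steps. In each step it has at most $2s+1$ options, including stopping. This bounds the number of final functions $f_V$. ∎

We apply this to lists of policies, with larger indices standing for higher prices.

**Definition 3.** A *menu* is a list $(\pi_j)_{j\in S}$ of policies in $\Pi_0$, indexed by a set $S\subseteq[m]$. A pair $(x,j)$ with $j\in S$ is a *pivot* of the menu if $\pi_i(x)=\mathbf 1[i<j]$ for every $i\in S\setminus\{j\}$.

**Lemma 4.** *Let $2\le m\le N$ and $d\le N$. We can assign to every menu a* sketch $(T,f)$, *with $T\subseteq S$ and $f:\mathcal X\times[m]\to\{0,1\}$, so that:*

1. *Every pivot $(x,j)$ has $j\in T$.*
2. *Outside an exceptional set of $x$ of probability at most $m^{-2}$, every pivot $(x,j)$ has $f(x,j)=\pi_j(x)$.*
3. *The number of distinct sketches is at most $\exp(Ck_m\ln^2N)$.*

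*Proof.* Associate with a menu the partial function on $\mathcal X\times[m]$ that equals $\pi_j(x)$ at pivots and is undefined elsewhere. These functions form a family $\mathcal H$ of size at most $(|\Pi_0|+1)^m$.

Suppose $\mathcal H$ shatters a set of pairs, and let $B_j$ consist of those $x$ for which $(x,j)$ is in the set. The sets $B_j$ are disjoint. Indeed, if $(x,i)$ and $(x,j)$ are both pivots and $i<j$, the label of $(x,i)$ must be 1. Now fix a nonempty $B_j$ and $A\subseteq B_j$. Some menu has all the pairs as pivots and gives label 1 to exactly the part $A$ of $B_j$. By the definition of a pivot, its policy $\pi_j$ treats all of $B_i$ for $i>j$ and none of $B_i$ for $i<j$. So the $B_j$ form a tier system, and $\mathcal H$ shatters at most $k_m$ pairs.

Apply Lemma 3 to the product of $P$ with the uniform distribution on $[m]$, taking $\beta=m^{-3}$. This gives functions $f$ satisfying part 2, and there are at most $\exp(Ck_m\ln^2N)$ of them.

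Let $T=\{j_1<\dots<j_t\}$ be the set of indices that occur in pivots, and choose pivots $(x_b,j_b)$. Then $\pi_{j_a}(x_b)=\mathbf 1[a<b]$ whenever $a\ne b$. The singletons $\{x_b\}$ with $b$ even and $b<t$ form a tier system, as witnessed by $\pi_{j_{b-1}}$ and $\pi_{j_{b+1}}$. Hence $t\le2k_m+2$, and there are at most $(m+1)^{2k_m+2}$ possible sets $T$. ∎

### 3.3 The one-shot algorithm

Let $m=2^L\ge2$ and $\delta=\omega/m$. Fix an offset $u\in[0,\delta)$ and a menu $(\pi_j)_{j\in S}$. For $j\in[m]$, define
$$
\lambda_j=\lambda_0+u+(j-1)\delta,\qquad
e_j(x,p)=\mathbf 1[j\in S]\,\big(\pi_j(x)-\mathbf 1[p>\lambda_j]\big).
$$
Thus $e_j$ records how the menu disagrees with the score at price $\lambda_j$.

A *grid of level $\ell$* is a residue class of $[m]$ modulo $2^\ell$. There are $2^\ell$ such grids, and the prices in each are spaced $s_\ell=2^\ell\delta$ apart. For a grid $\Lambda$ of level $\ell<L$, let $(T_\Lambda,f_\Lambda)$ be the sketch of the submenu indexed by $S\cap\Lambda$. For $j\in\Lambda$, put
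$$
e_j^\ell(x,p)=\mathbf 1[j\in T_\Lambda]\;\mathbf 1\big[-\tfrac{s_\ell}2<p-\lambda_j\le\tfrac{s_\ell}2\big]\,\big(f_\Lambda(x,j)-\mathbf 1[p>\lambda_j]\big).
$$
The grids of level $L$ are singletons, and there we put $e_j^L=e_j$. Finally, define
$$
g_*=\sum_{j\in[m]}e_j^0,\qquad
g_\Lambda=\sum_{j\in\Lambda}\big(e_j^{\ell+1}-e_j^\ell\big)\quad\text{for }\Lambda\text{ of level }\ell<L .
$$
The sum telescopes:
$$
\sum_je_j=g_*+\sum_{\ell<L}\ \sum_{\Lambda\text{ of level }\ell}g_\Lambda. \tag{5}
$$
At any $(x,p)$, at most one index in a grid of level $\ell$ has $e_j^\ell\ne0$. Each grid is the union of two grids of the next level. So $|g_*|\le1$ and $|g_\Lambda|\le3$.

> **Algorithm 1 (One-shot allocation).** Put $\eta_\ell=s_\ell/576$. Let $\mathcal G$ consist of $0$ and all functions $\eta_0g_*$ and $\eta_\ell g_\Lambda$, over all offsets, menus and grids $\Lambda$ of level $\ell<L$. Enroll $N$ people independently from $P$ and compute the score of Lemma 2. At price $\lambda$, output $a_\lambda$.

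**Theorem 5.** *Let $I\subseteq[-1,1]$, and let $m$ be a power of two with $2\le m\le N$. On every population, Algorithm 1 satisfies*
$$
\mathbf E\int_I\operatorname{Reg}_\lambda(a_\lambda)\,d\lambda\le\frac{Ck_m\ln^3N}{N}+\frac{\omega^2}{m^2}.
$$

The bound is trivial if $d>N$, so assume $d\le N$. We first prove two claims.

**Claim 3.1.** *The tests take values in $[-\frac14,\frac14]$, and $\ln|\mathcal G|\le Ck_m\ln^2N$.*

*Proof.* The first statement follows from $s_\ell\le2$. A test is determined by its offset, its grid, at most three sketches, and at most two entries of the menu. The entries are needed only when $\ell=L-1$, and each is either absent or a policy in $\Pi_0$.

The offset matters only through the comparisons $p>\lambda_0+u+i\delta/2$, for $p\in\mathcal P_N$ and $i\in\mathbb Z$. For each $p$, these change at most twice as $u$ crosses $[0,\delta)$. So there are $O(N)$ inequivalent offsets. Now use Lemma 4 and $d\le k_m$. ∎

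**Claim 3.2.** *For a grid $\Lambda$ of level $\ell<L$ and any score,*
$$
\mathbb Eg_\Lambda^2\le9\sum_{j\in\Lambda}\Pr\big[e_j\ne0,\ |p-\lambda_j|\ge s_\ell/2\big]+\frac{27}{m^2}.
$$

*Proof.* Fix $(x,p)$ at which none of the displayed events occurs. Suppose also that $x$ is not exceptional for any of the at most three sketches used in $g_\Lambda$. It suffices to show that $g_\Lambda(x,p)=0$.

We check that $e_j^\ell=e_j$ for each $j\in\Lambda$. Both vanish if $j\notin S$. Both also vanish if $p-\lambda_j\notin(-s_\ell/2,s_\ell/2]$.

In the remaining case, every other $i\in S\cap\Lambda$ has $|p-\lambda_i|\ge s_\ell/2$. Hence $e_i=0$, that is, $\pi_i(x)=\mathbf 1[p>\lambda_i]=\mathbf 1[i<j]$. So $(x,j)$ is a pivot of the submenu. Lemma 4 gives $j\in T_\Lambda$ and $f_\Lambda(x,j)=\pi_j(x)$, and therefore $e_j^\ell=e_j$.

If $\ell+1<L$, the same argument applies to the two grids inside $\Lambda$, because $s_{\ell+1}\ge s_\ell$. It gives $e_j^{\ell+1}=e_j$. If $\ell+1=L$, this equality holds by definition. ∎

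*Proof of Theorem 5.* Fix the learned score, an offset and a menu. By (4) and Claim 3.2,
$$
\mathbb E[(\tau-p)g_\Lambda]\le\frac{s_\ell}4\sum_{j\in\Lambda}\Pr\big[e_j\ne0,\ |p-\lambda_j|\ge s_\ell/2\big]+\frac{3s_\ell}{4m^2}+\frac{576Z}{s_\ell}.
$$
Likewise, $\mathbb E[(\tau-p)g_*]\le\delta/36+576Z/\delta$.

We add these bounds according to (5). Since the spacings double,
$$\sum_{\ell:\ s_\ell\le2|p-\lambda_j|}\frac{s_\ell}4\le|p-\lambda_j|,
\qquad
\sum_{\ell<L}2^\ell\,\frac{3s_\ell}{4m^2}\le\frac\delta4 .$$
Also $2^\ell/s_\ell=1/\delta$. Therefore
$$
\sum_j\mathbb E[(\tau-p)e_j]\le\sum_j\mathbb E\big[|p-\lambda_j|\,|e_j|\big]+\delta+\frac{576(L+1)Z}{\delta}.
$$
By the definition of $e_j$, we have $(p-\lambda_j)e_j=-|p-\lambda_j||e_j|$. Moving the sum on the right to the left gives
$$
\sum_{j\in S}\big(W_{\lambda_j}(\pi_j)-W_{\lambda_j}(a_{\lambda_j})\big)=\sum_j\mathbb E[(\tau-\lambda_j)e_j]\le\delta+\frac{576(L+1)Z}{\delta}.
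$$

This holds for all offsets and menus simultaneously. For each offset, let $\pi_j$ be the best policy in $\Pi_0$ at price $\lambda_j$, and let $S$ be the set of indices at which it beats $a_{\lambda_j}$. Integrating over $u\in[0,\delta)$ and passing from $\Pi_0$ to $\Pi$, we get
$$\int_I\operatorname{Reg}_\lambda(a_\lambda)\,d\lambda\le\delta^2+576(L+1)Z+\frac{2\omega}N .$$
Lemma 2 and Claim 3.1 give $\mathbf EZ\le Ck_m\ln^2N/N$, and $L\le\log_2N$. ∎

## 4 The Sample Complexity of Allocation

We can now state the main result formally.

**Theorem 6.** *Let $\Pi$ be any policy class and let $I\subseteq[0,\frac12]$ have length $\omega$. Let $0<\epsilon\le\omega/1024$ and $m=\lceil\sqrt{\omega/\epsilon}\rceil$. Then*
$$
\frac{k_m}{C\omega\epsilon}\le N_{\rm one}(\epsilon)\le\frac{Ck_m}{\omega\epsilon}\ln^3\frac{k_m}{\omega\epsilon},
\qquad
\frac{d}{C\omega\epsilon}\le N_{\rm ad}(\epsilon)\le\frac{Cd}{\omega\epsilon}\ln^4\frac{d}{\omega\epsilon}.
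$$

For the first upper bound, apply Theorem 5 with a power of two $m'\in[2m,4m]$. Claim 2.1 gives $k_{m'}\le4k_m$, so the expected regret is at most $Ck_m\ln^3N/(\omega N)+\epsilon/4$. Algorithm 1 uses simple random enrollment and needs no advance knowledge of the price. The matching lower bound allows the design to be tailored to the price.

We prove the adaptive upper bound next, and then both lower bounds.

### 4.1 Adaptive trials

The adaptive algorithm narrows an interval around the price. Each wave settles the cases that are clear at the current resolution, and the next wave enrolls only undecided people. Each person receives a fresh random score in each wave, so the undecided population is a reweighting of $P$.

> **Algorithm 2 (Adaptive allocation).** Put $R=\lceil2\ln N\rceil$ and $n=\lfloor N/R\rfloor$. Start with $J=I$ and everyone undecided. In wave $r=1,\dots,R$, stop if the undecided mass is zero, and otherwise do the following.
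>
> 1. Put $\kappa=|J|/(6R)$ and enroll $n$ people independently from the undecided population. Compute the score of Lemma 2 for the tests $\kappa g/16$, where
> $$g(x,p)=\pi(x)\mathbf 1[p\le t]-(1-\pi(x))\mathbf 1[p>t'],\qquad\pi\in\Pi_0,\quad-\infty\le t\le t'\le\infty .$$
> 2. If $r=R$, treat the undecided people with $p>\lambda$, reject the rest, and stop.
> 3. Divide the middle third of $J$ into $R$ intervals of the form $(\theta-\kappa,\theta+\kappa]$. Choose one that contains at most a $1/R$ fraction of the undecided population's scores.
> 4. If $\lambda\le\theta$, treat those with $p>\theta+\kappa$ and replace $J$ by $J\cap(-\infty,\theta]$. Otherwise, reject those with $p\le\theta-\kappa$ and replace $J$ by $J\cap(\theta,\infty)$.

**Theorem 7.** *Let $I\subseteq[-1,1]$ and $N\ge8$. On every population, the output $\hat a_\lambda$ of Algorithm 2 satisfies*
$$\int_I\mathbf E\operatorname{Reg}_\lambda(\hat a_\lambda)\,d\lambda\le\frac{Cd\ln^4N}N .$$

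*Proof.* For the analysis, follow both branches of step 4 in every wave, with independent samples at each node. This gives a binary tree of intervals $J$. For each $\lambda$, the path of intervals containing $\lambda$ has the same law as the actual trial.

Let $\mu_J$ be the undecided mass on arrival at node $J$. Let $\kappa_J$ and $Z_J$ be the values of $\kappa$ and $Z$ there, and let $\mathbb E_J$ average over that undecided population and its score.

A person stays undecided in both children only if $p\in(\theta-\kappa,\theta+\kappa]$. So the children's masses sum to at most $(1+1/R)\mu_J$. It follows that, in every wave,
$$\textstyle\sum_J\mu_J\le e. \tag{6}$$

Fix $\lambda$ and $\pi\in\Pi_0$. Splitting people by the wave in which they are decided gives
$$W_\lambda(\pi)-W_\lambda(\hat a_\lambda)=\sum_{J\ni\lambda}\mu_J\,\mathbb E_J[(\tau-\lambda)g_J].$$
Here $g_J$ is $\pi$ minus the decision for people decided at $J$, and zero for the others. It is one of the functions in step 1. By (4),
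$$\mathbb E_J[(\tau-p)g_J]\le\kappa_J\,\mathbb E_Jg_J^2+16Z_J/\kappa_J .$$

Before the last wave, every decided person has a score at least $\kappa_J$ away from $\lambda$, on the side that supports the decision. Hence $(p-\lambda)g_J\le-\kappa_Jg_J^2$, which cancels the first term. In the last wave, $(p-\lambda)g_J\le0$ and $g_J^2\le1$. Therefore
$$
\operatorname{Reg}_\lambda(\hat a_\lambda)\le\sum_{J\ni\lambda}\frac{16\mu_JZ_J}{\kappa_J}+\sum_{J\ni\lambda\text{ in wave }R}\mu_J\kappa_J+\frac2N .
$$

Integrate over $\lambda$ and use $|J|=6R\kappa_J$. Intervals in wave $R$ have length at most $\omega(2/3)^{R-1}$. With (6), we obtain
$$
\int_I\operatorname{Reg}_\lambda(\hat a_\lambda)\,d\lambda\le96R\sum_J\mu_JZ_J+e\,\omega^2(4/9)^{R-1}+\frac{2\omega}N .
$$
Each node has at most $|\Pi_0|(2n+2)^2$ tests. Conditional on the earlier waves, Lemma 2 bounds the expectation of $Z_J$ by $Cd\ln N/n$. By (6), the first term has expectation at most $CR^2d\ln N/n\le Cd\ln^4N/N$. The other two terms are $O(1/N)$. ∎

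Dividing by $\omega$ gives the adaptive upper bound in Theorem 6.

### 4.2 Lower bounds

We use Assouad's method with responses in $\{-1,1\}$. If two such responses have means in $[-\frac12,\frac12]$ that differ by $2w$, their KL divergence is at most $6w^2$.

Suppose two equally likely hypotheses call for opposite decisions at $x$. Any allocation then gives the wrong decision an expected weight of at least $(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the total variation distance between the two laws of the data. By Pinsker's inequality, this weight is at least $1/4$ if the KL divergence is at most $1/2$.

Both constructions below work with any finite tier system. In particular, they show that no finite sample suffices when $d=\infty$. So assume $d<\infty$.

*Proof of the one-shot lower bound.* Let $m'=\lfloor\sqrt{\omega/\epsilon}/32\rfloor\ge1$. Then $m\le64m'$, so $k:=k_{m'}\ge k_m/64$. Let $P$ be uniform on a tier system $B_1,\dots,B_{m'}$ with $k$ points. Put $w=\omega/(4m')$, and let $v_i=\lambda_0+(2i-1)w$ for $i\in\mathbb Z$.

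Draw independent uniform signs $\sigma_x$ and an independent shift $U$, uniform on $\{1-m',\dots,m'-1\}$. Set
$$\tau(x)=v_{j+U}+\sigma_xw\qquad\text{for }x\in B_j .$$
The shift prevents the design from knowing which tier lies near the price.

All effects are in $[-\frac14,\frac12]$, and no effect exceeds one in a higher tier. So the population is well specified by Definition 2, and
$$\operatorname{Reg}_\lambda(a)=\mathbb E\big[\,|\tau-\lambda|\cdot|a-\mathbf 1[\tau>\lambda]|\,\big]. \tag{7}$$

With probability $1/4$, the price is within $w/2$ of some $v_i$ with $i\in[m']$. Fix such a price and condition on the design, which is independent of $(U,\sigma)$. At least $k/2$ points receive at most $2N/k$ samples.

Consider such a point $x\in B_j$. With probability at least $1/(2m')$, we have $U=i-j$. On this event, $|\tau(x)-\lambda|\ge w/2$ and the correct decision is determined by $\sigma_x$. Flipping $\sigma_x$ changes the law of the data by a KL divergence of at most $12w^2N/k$.

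If $N\le k/(24w^2)$, the expected regret is therefore at least
$$
\frac14\cdot\frac12\cdot\frac1{2m'}\cdot\frac w2\cdot\frac14=\frac{\omega}{512\,m'^2}\ge2\epsilon .
$$
Some fixed $(U,\sigma)$ has at least this regret. Hence $N_{\rm one}(\epsilon)>k/(24w^2)\ge k_m/(C\omega\epsilon)$. ∎

*Proof of the adaptive lower bound.* Let $P$ be uniform on $d$ shattered points. Let $v$ be the midpoint of $I$, and put $w=4\sqrt{\omega\epsilon}\le\omega/8$. Set $\tau(x)=v+\sigma_xw$ with independent uniform signs. Identity (7) holds again.

With probability $w/\omega$, the price is within $w/2$ of $v$. Fix such a price, and let $n_x$ be the number of samples taken at $x$. By the chain rule, flipping $\sigma_x$ has KL divergence at most $6w^2\,\mathbf E_\sigma n_x$. The average of this quantity over $x$ is at most $6w^2N/d$.

If $N\le d/(12w^2)$, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/2$. The expected regret is then at least $\frac w\omega\cdot\frac w2\cdot\frac14=2\epsilon$. Hence $N_{\rm ad}(\epsilon)>d/(192\,\omega\epsilon)$. This completes the proof of Theorem 6. ∎

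### 4.3 Consequences

**Corollary 8 (Trichotomy).** *Fix $\Pi$ and $I\subseteq[0,\frac12]$, and let $\epsilon\to0$.*

1. *If $\Pi$ has finite Littlestone dimension, then $N_{\rm one}(\epsilon)=\tilde\Theta(\epsilon^{-1})$.*
2. *If it has finite VC dimension and infinite Littlestone dimension, then $N_{\rm one}(\epsilon)=\tilde\Theta(\epsilon^{-3/2})$.*
3. *If it has infinite VC dimension, no finite trial suffices.*

*In the first two cases, $N_{\rm ad}(\epsilon)=\tilde\Theta(\epsilon^{-1})$.*

*Proof.* By Claim 2.1, $k_m$ is bounded in the first case and lies in $[m,dm]$ in the second. Apply Theorem 6. ∎

The randomness can also be placed in the effects, where the planner does not observe it.

**Corollary 9 (Fixed price, perturbed effects).** *Fix a price $\lambda_*\in[0,\frac12]$ and a population with responses in $[-\frac12,\frac12]$. Add to all responses a single unobserved constant $\xi$, uniform on $[0,\omega]$ with $\omega\le\frac14$. For every power of two $m\in[2,N]$, a one-shot trial achieves expected regret at most*
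$$\frac C\omega\Big(\frac{k_m\ln^3N}N+\frac1{m^2}\Big)$$
*at price $\lambda_*$. In particular, it can achieve $\tilde O\big((d/N)^{2/3}/\omega\big)$.*

*Proof.* Draw $U$ uniformly from $[0,\frac14]$ and add it to all observed responses. Run Algorithm 1 with $I=[-1,1]$ and output $a_{\lambda_*+U}$.

Put $s=\xi+U\in[0,\frac12]$. Our regret equals the regret at price $\lambda_*+U$ in the population shifted by $s$. Given $s$, the data do not depend on $U$. The pair $(s,\lambda_*+U)$ has density at most $4/\omega$. Apply Theorem 5 for each $s$ and integrate over $s$. For the last statement, use $k_m\le md$ with $m$ of order $(N/d)^{1/3}$. ∎

## 5 Flexible and Hard Budgets

A guarantee at a price implies a guarantee at a budget. If $\lambda\ge0$ and a mixture $\pi$ of policies treats no more people than $a$ does, then
$$\mathbb E[\tau\pi]-\mathbb E[\tau a]\le W_\lambda(\pi)-W_\lambda(a)\le\operatorname{Reg}_\lambda(a).$$
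So our allocations are near-optimal for the amount they spend. A planner who lets a random cutoff in $I$ determine the budget needs no assumption on the population.

A hard budget does require an assumption, as the two-spike example of [CH26] illustrates. Assume that $\Pi$ contains both constant policies. Let $V(b)$ be the supremum of $\mathbb E[\tau\pi]$ over mixtures of policies with $\mathbb E\pi=b$. For allocations $a^b$ with $\mathbb Ea^b=b$, define
$$\operatorname{Loss}=\int_0^1\big[V(b)-\mathbb E[\tau a^b]\big]_+\,db .$$
Put $\rho=\sqrt\epsilon$. For a random variable $X$, let
$$c(X)=\sup_t\ \Pr[|X-t|\le\rho]/\rho .$$
Up to constants, $c(\tau)=O(1)$ is the $\rho$-regularity condition of [CH26]. The planner can compute $c(p)$ for a learned score without further samples.

**Theorem 10.** *Let $d<\infty$, $0<\epsilon\le1/256$ and $m=\lceil1/\rho\rceil$. From $\tilde O(k_m/\epsilon)$ independent draws from the population, Algorithm 1 computes a score with the following properties.*

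1. *On every population, it yields allocations with $\mathbf E[\operatorname{Loss}/c(p)]\le3\epsilon$.*
2. *On every well-specified population, treating in decreasing order of score gives $\mathbf E\operatorname{Loss}\le21\,c(\tau)\,\epsilon$.*

*Conversely, suppose $k_m\ge4m$. Any method based on independent draws needs $\Omega(k_m/\epsilon)$ of them to ensure $\mathbf E\operatorname{Loss}\le\epsilon$ on all well-specified populations with $c(\tau)\le36$.*

*Proof.* Run Algorithm 1 with $I=[-1,1]$ and a power of two in $[2m,4m]$. Write $r(\lambda)=\operatorname{Reg}_\lambda(a_\lambda)$, which vanishes outside $[-1,1]$. By Theorem 5, the stated sample size gives $\mathbf E\int r\le2\epsilon$.

*Part 1.* Let $t_b$ be the $(1-b)$-quantile of $p$. For $u\in(0,\rho]$, the allocations $a_{t_b\pm u}$ treat fractions $b^+\le b\le b^-$, and $b^--b^+\le c(p)\rho$. Every mixture $\pi$ with $\mathbb E\pi=b$ satisfies
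$$\mathbb E[\tau(\pi-a_{t_b\pm u})]\le r(t_b\pm u)+(t_b\pm u)(b-b^\pm).$$
Mix the two allocations so that they treat exactly a fraction $b$. The terms $t_b(b-b^\pm)$ then cancel. Let $a^b$ be the average of these mixtures over $u$. We get
$$V(b)-\mathbb E[\tau a^b]\le\frac1\rho\int_{t_b-\rho}^{t_b+\rho}r(\lambda)\,d\lambda+c(p)\rho^2 .$$
For uniform $b$, the quantile $t_b$ has the same law as $p$. Integrating over $b$ gives $\operatorname{Loss}\le c(p)\big(\int r+\epsilon\big)$.

*Part 2.* Put $\Delta=|p-\tau|$. By (1), $\mathbf E\,\mathbb E\Delta^2\le4\epsilon$. Rank people by score, breaking ties at random. The value of a ranking, averaged over budgets, is half the expected effect of the higher-ranked of two independent people. Comparing with the ranking by true effect gives
$$\operatorname{Loss}\le\tfrac12\,\mathbb E\big[|\tau-\tau'|\,\mathbf 1[\text{the pair is misordered}]\big].$$
A misordered pair has $|\tau-\tau'|\le2\max(\Delta,\Delta')$. An interval of length $4\Delta$ contains $\tau'$ with probability at most $c(\tau)(2\Delta+\rho)$. By symmetry,
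$$\operatorname{Loss}\le c(\tau)\,\mathbb E[2\Delta(2\Delta+\rho)]\le c(\tau)\,(5\,\mathbb E\Delta^2+\epsilon).$$
Taking expectations proves part 2.

*The converse.* Take a system of $m$ tiers with $k_m$ points. Split its tiers into pieces of size $2\lfloor k_m/(4m)\rfloor$, discarding remainders. At least $m$ pieces remain. Keep $m'=\lfloor1/(16\rho)\rfloor\ge m/32$ of them. They form a tier system with $k\ge k_m/128$ points, and we let $P$ be uniform on it.

Put $w=1/(4m')$ and $v_j=(2j-1)w$. Pair up the points in tier $j$, and independently give each pair the effects $v_j+w$ and $v_j-w$ in random order. The population is well specified. Its effects are multiples of $2w$, each with probability at most $1/m'$. Hence $c(\tau)\le4+1/(m'\rho)\le36$.

Suppose $N\le k/(24w^2)$. Swapping a pair then has KL divergence at most $12w^2N/k\le1/2$. By (7), any learned allocation has expected regret at least $w/(4m')$ at price $v_j$.

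Now take $b=(m'-j+\beta)/m'$ with $|\beta-\frac12|\le\frac18$. The best allocation with budget $b$ has regret $w|\beta-\frac12|/m'\le w/(8m')$ at price $v_j$. It spends the same amount as $a^b$, so
$$\mathbf E\big[V(b)-\mathbb E[\tau a^b]\big]\ge\frac w{8m'} .$$
These budgets make up a quarter of $[0,1]$. Thus $\mathbf E\operatorname{Loss}\ge1/(128m'^2)\ge2\epsilon$ for some fixed ordering of the pairs. Finally, $k/(24w^2)=\Omega(k_m/\epsilon)$. ∎
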